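# A Note on Wavelet Estimation of the Conditional Mode When the Root Is Not Unique

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouzebda and Chesneau estimate the conditional mode by the root, assumed unique, of a linear wavelet estimator of $\partial_y f$. We ask what their equation still determines when the resolution $h=2^{-\ell}$ is too fine for uniqueness, namely when $nh^{d+5}\log^2 n\to0$. The covariate runs over a coordinate segment of $\mathbb R^d$, and in the region studied $f$ is positive and $C^2$ with $\partial_y^2f<0$. If the noise level $\sigma=(nh^{d+3})^{-1/2}$ is bounded, the roots fill a band of width $\sigma$. Nevertheless, the components of the zero set that span the segment lie almost surely within $o(\sigma)$ of the mode. For the contour interpolated on a grid whose mesh is a large fixed multiple of $h$, we find the exact uniform rate. After an explicit skewness correction, it is $(m^{-2}\log^3m)^{1/7}$ when $m=nh^{d+3/2}\to\infty$, and consistency fails when $m\asymp1$. Thus this contour can recover the mode while the derivative estimator diverges.

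**Keywords:** conditional mode; wavelet estimation; multiple roots; strong consistency; gradient percolation

**MSC:** 62G07; 62G20; 60K35

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent vectors in $\mathbb R^d\times\mathbb R$ with common density $f$, and put $g=\partial_yf$. The conditional mode $\Theta(x)$ solves $g(x,y)=0$. Following the kernel construction of [1], Bouzebda and Chesneau [2] replace $g$ by the wavelet estimator $\hat g$ of [3] and solve

$$\hat g(x,y)=0. \tag{1}$$

They also divide by an estimator of the density of $X_1$, which does not move the roots. Their definition assumes that (1) has only one solution.

At fine resolutions this assumption fails, as it does for kernel estimators of an unconditional mode [4]. The existing theory meets the difficulty in two ways. The uniform theory of modal curves in [5] assumes $nh^{d+5}/\log n\to\infty$, which excludes spurious roots near the mode. Proposition 1 of [2] bounds the error of a root through the uniform error of $\hat g$, which is useful only if $nh^{d+3}\to\infty$. Maximizing a density estimator, as in [6], is a different procedure and is not studied here.

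The argument of [2] treats one value of $x$ at a time. Yet $\Theta$ is a curve, so it is natural to keep only those roots that can be continued across the whole range of $x$. Do such roots exist, and are they better than the others?

We show that they exist and are better in order of magnitude. Throughout, one covariate varies and the others, if any, are held fixed. Theorem 1 concerns the estimator of [2] itself, for any compactly supported $C^1$ scaling function and bounded noise level. Theorem 2 concerns its interpolated contour, for a $C^2$ scaling function. It gives the exact rate and the consistency threshold, and it restores uniqueness in a different form: there are many roots, but only one spanning curve.

The mechanism is gradient percolation, introduced in [7]. Nolin [8] proved uniqueness of the front and the width exponent $4/7$ for independent sites with a linear parameter profile. Section 4 adapts his blocking and localization arguments and uses the sharp estimates of [9]. Two further issues arise here. The values of $\hat g$ are dependent, and need have neither positive correlations nor lattice symmetries. Also, the front follows the median of $\hat g$ rather than its mean, and this can change the consistency threshold.

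Section 2 defines the estimators. Section 3 gives the assumptions and the result for (1). Section 4 treats the interpolated contour, and Section 5 concludes. A percolation estimate is proved in Appendix A.

## 2. Estimation Procedures

### 2.1. Wavelet Setting

Let $\phi$ be a compactly supported $C^1$ orthonormal scaling function on $\mathbb R^{d+1}$ with $\int\phi=1$, so that $\sum_k\phi(\cdot-k)=1$. With $h=2^{-\ell(n)}$, the estimator used in [2] is

$$\hat g(z)=\frac1{nh^{d+2}}\sum_{i=1}^n\Psi\Big(\frac zh,\frac{Z_i}h\Big),\qquad \Psi(u,v)=-\sum_{k\in\mathbb Z^{d+1}}\phi(u-k)\,\partial_y\phi(v-k).$$

We identify $(x,y)\in\mathbb R^2$ with $(x,0,\dots,0,y)\in\mathbb R^{d+1}$ and work on $R=[0,1]^2$. Set

$$\lambda=nh^{d+1},\qquad \sigma=(nh^{d+3})^{-1/2}=\frac1{h\sqrt\lambda}.$$

Distances are taken in the maximum norm, and $\Lambda_r=[-r,r]^2$. The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

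### 2.2. Branch Estimators

A *branch* of a continuous function $F:R\to\mathbb R$ is a connected component of $\{F=0\}$ that meets both vertical sides of $R$. A *branch estimator* is any function $\hat\Theta$ on $[0,1]$ whose graph lies in a branch.

A branch projects onto $[0,1]$, so it always provides such functions. Every continuous solution of (1) is a branch estimator for $\hat g$. Our statements hold simultaneously for all branch estimators.

## 3. Assumptions and Main Results

### 3.1. Assumptions

**(H.1)** $f$ is positive and of class $C^2$ on a neighborhood of $R$ in $\mathbb R^{d+1}$.

**(H.2)** $\partial_y^2f<0$ on $R$, and for each $x\in[0,1]$ the function $g(x,\cdot)$ vanishes at a point $\Theta(x)\in(0,1)$.

**(H.3)** $nh^{d+5}\log^2n\to0$, that is, $h\log n=o(\sigma)$.

Under these assumptions $\Theta$ is Lipschitz and $|g(x,y)|\asymp|y-\Theta(x)|$. Integration by parts gives

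$$\mathbb E\hat g=g+O(h)\quad\text{uniformly on }R. \tag{2}$$

In the proofs we replace the sample size by a Poisson variable with mean $n$ and keep the normalization. Values of $\hat g$ on sets at distance at least $Ch$ are then independent.

This replacement is harmless. Only the observations in a fixed neighborhood of $R$, of probability $\pi_0<1$, are used. If there are $N$ of them, the likelihood ratio of the original model to the Poisson model is

$$\mathbb P\big(\mathrm{Poi}(n-n\pi_0)=n-N\big)\big/\mathbb P\big(\mathrm{Poi}(n)=n\big).$$

By Stirling's formula, this ratio is bounded above, and it is bounded below on $\{|N-n\pi_0|\le K\sqrt n\}$ for each $K$. Hence upper bounds on probabilities transfer up to a constant, and probabilities bounded away from zero remain so.

### 3.2. Main Result

We first record a deterministic fact.

**Lemma 1.** *Let $F$ be continuous on $R$, let $t>0$, and let $\vartheta$ be $L$-Lipschitz with $3t\le\vartheta\le1-3t$. Suppose that all connected subsets of*

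$$\{F\ge0,\ y\ge\vartheta(x)+t\}\quad\text{and of}\quad\{F\le0,\ y\le\vartheta(x)-t\}$$

*have diameter less than $t/(1+L)$. Then $F$ has a branch, and every branch lies in $\{|y-\vartheta(x)|<2t\}$.*

**Proof.** Let $\Gamma\subset R$ be compact and connected, with diameter $1$. Suppose it contains a point where $y\ge\vartheta(x)+2t$. By the boundary bumping theorem, a connected subset of $\Gamma$ joins this point to the boundary of the ball of radius $t/(1+L)$ around it, within that ball. This subset lies in $\{y\ge\vartheta(x)+t\}$, so $F<0$ somewhere on $\Gamma$. Likewise, $F>0$ somewhere on $\Gamma$ if $\Gamma$ meets $\{y\le\vartheta(x)-2t\}$.

This localizes the branches. It also shows that every path from the bottom to the top of $R$ meets $\{F=0\}$. By planar duality for compact sets, a component of $\{F=0\}$ joins the vertical sides. ∎

**Theorem 1.** *Suppose that (H.1)–(H.3) hold and that $\sigma=O(1)$.*

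*(a) Fix $x\in[0,1]$ and $a<a'$ such that $I_n=\Theta(x)+\sigma[a,a']\subset[0,1]$ for large $n$. Almost surely, for large $n$, equation (1) has at least $c\sigma/h$ roots in $I_n$.*

*(b) Almost surely, $\hat g$ has a branch for all large $n$, and, uniformly over its branch estimators,*

$$\sup_{x\in[0,1]}|\hat\Theta(x)-\Theta(x)|=o(\sigma).$$

**Proof.** The assumptions give $\lambda\to\infty$ and $h^{-2}=O(n)$.

(a) Since $\int v_{d+1}\Psi(u,v)\,dv=1$, the norm $\|\Psi(u,\cdot)\|_2$ is positive. It is also continuous and periodic in $u$. Hence $\operatorname{Var}\hat g\asymp\sigma^2$ on $R$.

Choose $c\sigma/h$ points in $\{x\}\times I_n$, spaced by $Ch$. The values of $\hat g$ there are independent and have mean $O(\sigma)$. By the Berry–Esseen bound, each takes either sign with probability at least $c$. Group the points into consecutive pairs. By Hoeffding's inequality, a fixed proportion of the pairs show a sign change, except with probability $e^{-c\sigma/h}$. This is summable by (H.3).

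(b) Put $W_n(u)=(\hat g(hu)-\mathbb E\hat g(hu))/\sigma$. We claim that for each $\varepsilon>0$ there is $K$ such that, for large $n$,

$$\mathbb P\big(\{|W_n|>\varepsilon\}\cap h^{-1}R\text{ has a component of diameter}\ge K\log n\big)\le n^{-2}. \tag{3}$$

Let $G(u)=\int\Psi(u,v)\,W(dv)$ for $u\in\mathbb R^2$, where $W$ is white noise on $\mathbb R^{d+1}$. The restrictions of the functions $\Psi(u,\cdot)$ to $[0,1)\times\mathbb R^{d-1}\times[0,1)$ span a finite-dimensional space. Expanding in an orthonormal basis of this space and its translates gives

$$G(u)=\sum_{k\in\mathbb Z^2}\sum_{j=1}^J\eta_{k,j}\,q_j(u-k), \tag{4}$$

where the $\eta_{k,j}$ are independent standard normal variables and the $q_j$ are Lipschitz with compact support.

Suppose $k_n\in\mathbb Z^2$ and $hk_n\to z\in R$. On a fixed box, $W_n(k_n+\cdot)$ is a fixed linear function of finitely many normalized coefficients. By the central limit theorem it converges in law, for the uniform norm, to $\sqrt{f(z)}\,G$.

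Call $k\in r\mathbb Z^2\cap h^{-1}R$ *bad* if $\{|W_n|>\varepsilon\}$ contains a path from $k+\Lambda_r$ to $k+\partial\Lambda_{2r}$. The supremum of the levels at which such a path exists is a continuous function of the field. So, with $\theta_r$ as in Appendix A and $\varepsilon'=\varepsilon/(2\max_R\sqrt f)$,

$$\limsup_n\ \max_k\ \mathbb P(k\text{ is bad})\le Cr\,\theta_{r-1}(\varepsilon').$$

By Proposition A1 we can fix $r$ so that the right side is less than $16^{-81}$. We also take $r$ so large that points at mutual distances at least $5r$ are bad independently.

There are at most $Ch^{-2}8^l$ self-avoiding chains of $l$ points of $r\mathbb Z^2\cap h^{-1}R$, diagonal steps included. Each contains at least $l/81$ points at mutual distances at least $5r$. Thus some such chain is entirely bad with probability at most $Ch^{-2}2^{-l}$. The event in (3) produces a bad chain with $l\ge cK\log n/r$, and (3) follows.

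Now take $t=\varepsilon\sigma$ with $\varepsilon$ small, $F=\hat g$ and $\vartheta=\Theta$. By (2), on both sets in Lemma 1 we have

$$|W_n(z/h)|\ge c\varepsilon-Ch/\sigma>c\varepsilon/2.$$

By (3) and the Borel–Cantelli lemma, their connected subsets eventually have diameter $O(h\log n)=o(t)$. Lemma 1 then gives a branch and bounds the error by $2\varepsilon\sigma$. Let $\varepsilon\to0$ along a sequence. ∎

**Remark 1.** By (a), no bound valid for every root can be $o(\sigma)$. When $nh^{d+3}\asymp1$, the roots become dense in $[0,1]$ at each fixed $x$, while every branch estimator is uniformly strongly consistent.

**Remark 2.** The usual Besov tuning balances $h^{s_0}$, where $s_0=s-(d+1)/p$, against $\sigma\sqrt{\log n}$. It gives $h\asymp(\log n/n)^{1/(2s_0+d+3)}$. This resolution falls under Theorem 1 whenever the postulated smoothness satisfies $0<s_0<1$.

## 4. On the Interpolated Contour: Exact Rate and Uniqueness

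A zero set is commonly drawn by linear interpolation from a grid. Put $\psi=\Psi(0,\cdot)$, and fix a power of two $\kappa$ such that $\psi$ is supported in $(-\kappa/2,\kappa/2)^{d+1}$. Cut each square of the grid $\kappa h\mathbb Z^2\cap R$ along its rising diagonal. For fixed $\tau\in\mathbb R$, let $\tilde g_\tau$ be affine on each triangle, with node values

$$\tilde g_\tau(z)=\hat g(z)+\frac{\tau}{nh^{d+2}}.$$

The choice $\tau=0$ gives the contour of (1). Define

$$\tau_\phi=\frac{\int\psi^3}{6\int\psi^2},\qquad b=\frac{\tau_\phi-\tau}{nh^{d+2}},\qquad m=nh^{d+3/2},\qquad \Delta=\Big(\frac{\log^3m}{m^2}\Big)^{1/7}.$$

The constant $\tau_\phi$ depends only on the scaling function.

In the Poisson model, the signs at the nodes form an independent site percolation on the triangular lattice. We first locate its critical curve.

**Lemma 2.** *Assume (H.1)–(H.3), $\phi\in C^2$ and $\liminf m>0$. Put $\beta=h+m^{-2}$. In the Poisson model, uniformly over the nodes, $\mathbb P(\tilde g_\tau(z)=0)\le Ce^{-c\lambda}$, and $p_z=\mathbb P(\tilde g_\tau(z)>0)$ satisfies*

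$$|p_z-\tfrac12|\le C\,\frac{|g(z)-b|+\beta}{\sigma}.$$

*Moreover, if $|g(z)-b|\ge C\beta$, then*

$$\operatorname{sgn}(g(z)-b)\,(p_z-\tfrac12)\ge c\min\Big(1,\frac{|g(z)-b|}\sigma\Big).$$

**Proof.** Let $S=\lambda h\,\tilde g_\tau(z)=\tau+\sum_i\psi((Z_i-z)/h)$. Denote its cumulants by $k_j$ and its characteristic function by $\chi=e^{-U+iV}$. Then

$$U(s)=\lambda\int(1-\cos s\psi(v))f(z+hv)\,dv\ge c\lambda\min(s^2,1).$$

Indeed, $\int(1-\cos s\psi)$ is continuous, positive for $s\neq0$, and of order $s^2$ near zero. It is bounded below at infinity by the Riemann–Lebesgue lemma, applied on a ball where $\nabla\psi\ne0$.

Take $T=e^\lambda$. Esseen's concentration inequality $\mathbb P(|S|\le a)\le Ca\int_0^{1/a}|\chi|$ gives $\mathbb P(|S|\le T^{-1/2})\le Ce^{-c\lambda}$. Furthermore,

$$\Big|\operatorname{sgn}w-\frac2\pi\int_0^T\frac{\sin sw}s\,ds\Big|\le C\min\Big(1,\frac1{T|w|}\Big).$$

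Put $w=S$ and take expectations. The range $[1,T]$ contributes at most $\lambda e^{-c\lambda}$, so

$$p_z-\frac12=\frac1\pi\int_0^1e^{-U(s)}\sin V(s)\,\frac{ds}s+O(e^{-c\lambda}).$$

On $[0,1]$ we have

$$e^{-U(s)}=e^{-k_2s^2/2}+O\big(\lambda s^4e^{-c\lambda s^2}\big),$$

$$\sin V(s)=k_1s-\frac{k_3s^3}6+O\big(\lambda s^5+|k_1|^3s^3+\lambda^3s^9\big).$$

Here $k_2\asymp\lambda$ and $k_3/(6k_2)=\tau_\phi+O(h)$. Integrating, we obtain

$$p_z-\frac12=\frac{\mu}{\sqrt{2\pi k_2}}+O\Big(\frac{1+|\mu|^3}{\lambda^{3/2}}\Big),\qquad \mu=k_1-\frac{k_3}{6k_2}. \tag{5}$$

By (2), $k_1=\tau+\lambda h(g(z)+O(h))$. Since $1/\lambda=\sqrt h/m\le\beta$, it follows that

$$\frac\mu{\sqrt\lambda}=\frac{g(z)-b+O(\beta)}\sigma,\qquad \lambda^{-3/2}=\frac{m^{-2}}\sigma.$$

Thus (5) proves both bounds when $|\mu|\le c_1\sqrt\lambda$, for a small constant $c_1$. Otherwise the upper bound is trivial and the lower bound follows from the Berry–Esseen inequality. ∎

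We use two known facts about site percolation on the triangular lattice with parameter $1/2-u$, where $0\le u\le1/4$.

**(P.1)** An open path joins $\Lambda_r$ to $\partial\Lambda_{2r}$ with probability at most $C\exp(-cru^{4/3})$.

**(P.2)** A lattice rectangle with sides $1\le a\le l$ has an open lengthwise crossing with probability at least $\exp\{-Cl\max(1/a,u^{4/3})\}$.

The first is exponential decay above the characteristic length. The second follows from the Russo–Seymour–Welsh bounds below that length and Harris's inequality. Both ingredients are in [8, Section 2.3]. The characteristic length is of exact order $u^{-4/3}$ by [9, Theorem 1.3 and the discussion after it]. By monotonicity, the bounds extend to unequal parameters that are at most $1/2-u$ in (P.1) and at least $1/2-u$ in (P.2).

**Theorem 2.** *Assume (H.1)–(H.3), $\phi\in C^2$ and $\liminf m>0$.*

*(a) Suppose that $m\to\infty$ and $b\to0$. For every $A>0$ there are $c,C>0$ such that, for large $n$, with probability at least $1-m^{-A}$, the function $\tilde g_\tau$ has exactly one branch and all its branch estimators satisfy*

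$$c(\Delta+|b|)\le\sup_{x\in[0,1]}|\hat\Theta(x)-\Theta(x)|\le C(\Delta+|b|).$$

*If $m$ grows at least as a positive power of $n$, this holds almost surely for all large $n$.*

*(b) If either condition in (a) fails, there is $c>0$ such that, for infinitely many $n$, with probability at least $c$, no branch comes within distance $c$ of $(1/2,\Theta(1/2))$.*

**Proof.** Since $\lambda=m/\sqrt h\ge n^c$, Lemma 2 lets us ignore the event that a node value is zero.

For (a), put $\delta=m^{-2/7}=h^{3/7}\sigma^{4/7}$, so that $\Delta=\delta(\log m)^{3/7}$. The assumptions give $\beta=o(\delta)$, $\delta=o(\Delta)$ and $\Delta=o(\sigma)$. For every $t>0$,

$$\frac th\Big(\frac t\sigma\Big)^{4/3}=\Big(\frac t\delta\Big)^{7/3}. \tag{6}$$

Define $\vartheta$ by $g(x,\vartheta(x))=b$. For large $n$, this function is $L$-Lipschitz with $L$ fixed, and $|\vartheta-\Theta|\asymp|b|$. All rectangles below are rounded to the grid, which is harmless because $h=o(\delta)$.

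*Step 1: upper bound.* Take $t=K\Delta$ with $K\ge1$. By Lemma 2, a node above $\vartheta+t/2$ is positive with probability at most $1/2-ct/\sigma$.

If two triangles share a point where $\tilde g_\tau\ge0$, they share a positive vertex. So a connected subset of $\{\tilde g_\tau\ge0,\ y\ge\vartheta(x)+t\}$ with diameter at least $t/(1+L)$ produces a path of positive nodes above $\vartheta+t/2$ with diameter at least $ct$. Cover $R$ by $O(t^{-2})$ boxes whose side is a small multiple of $t$. By (P.1) and (6), such a path exists with probability at most

$$Ct^{-2}\exp\{-c(t/\delta)^{7/3}\}\le Cm^{1-cK^{7/3}}.$$

The same bound holds for negative paths below the curve. Fix $K$ large. By Lemma 1, outside an event of probability $o(m^{-A})$, branches exist and lie in $\{|y-\vartheta(x)|<2t\}$.

*Step 2: uniqueness.* Choose $c/\delta$ disjoint vertical strips of width $\delta$. Consider one, centered at $x_0$. Let $B$ be its part between the heights $\vartheta(x_0)\pm3t$, and let $Q$ be the central square of $B$. Define two events.

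- $E_+$: positive paths in $B$ join the bottom of $B$ to the top of $Q$ and cross $Q$ horizontally.
- $E_-$: a negative path in $B$ joins the top of $B$ to the bottom of $Q$.

Nodes of $B$ below the top of $Q$ are positive with probability at least $1/2-C\delta/\sigma$. Nodes above the bottom of $Q$ are negative with at least that probability. By (P.2), (6) and Harris's inequality,

$$\mathbb P(E_\pm)\ge e^{-Ct/\delta}=m^{-o(1)}.$$

Take independent copies $\omega,\omega'$ of the signs in $B$. Let $\mathcal C$ be the set of nodes joined to the bottom row by a positive path of $\omega$. Let $\bar{\mathcal C}$ consist of $\mathcal C$, its neighbors and the bottom row. Exploring $\mathcal C$ reveals only the signs in $\bar{\mathcal C}$. Hence the configuration $\omega''$, equal to $\omega$ on $\bar{\mathcal C}$ and to $\omega'$ elsewhere, has the original law.

Suppose $\omega\in E_+$ and $\omega'\in E_-$. The negative path of $\omega'$ meets the horizontal crossing of $Q$, which lies in $\mathcal C$. Follow it from the top until it first enters $\bar{\mathcal C}$, and then descend through $\mathcal C$. In $\omega''$, this path crosses $B$ vertically with at most one sign change.

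Such a path therefore exists with probability at least $\mathbb P(E_+)\mathbb P(E_-)=m^{-o(1)}$. There are $cm^{2/7}$ independent strips, so one of them contains such a path except with probability $\exp(-m^{1/7})$. The function $\tilde g_\tau$ has at most one zero on this path, and by Step 1 every branch meets it. The branch is thus unique.

*Step 3: lower bound.* If $|b|\ge K'\Delta$ for a large constant $K'$, Step 1 already gives an error of at least $c|b|$.

Suppose $|b|<K'\Delta$. In each strip, nodes within distance $\Delta$ of $(x_0,\Theta(x_0))$ satisfy $|p_z-1/2|\le C\Delta/\sigma$. Surround the segment

$$\{x_0\}\times[\Theta(x_0)-\varepsilon\Delta,\ \Theta(x_0)+\varepsilon\Delta]$$

by four overlapping rectangles inside the strip, of width $\delta/4$ and length at most $3\varepsilon\Delta$. By (P.2), (6) and Harris's inequality, they contain a positive circuit around the segment with probability at least $m^{-C\varepsilon}$, where $C$ does not depend on $\varepsilon$.

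Choose $\varepsilon$ with $C\varepsilon\le1/7$. Some strip then contains such a circuit, except with probability $\exp(-cm^{1/7})$. A branch cannot enter the circuit, so every branch estimator has error at least $\varepsilon\Delta$ at the corresponding $x_0$. This proves (a). The almost sure statement follows from the Borel–Cantelli lemma with $A$ large.

*Step 4: proof of (b).* If $\tau=\tau_\phi$, then $m\asymp1$ along a subsequence. There Lemma 2 gives $|p_z-1/2|\le C/\sigma\le Ch^{3/4}$ at every node.

If $\tau\ne\tau_\phi$, then $|b|\asymp1/(m\sqrt h)$, so $b\to0$ would force $m\to\infty$. Hence $|b|\ge c$ along a subsequence, and there $\beta=o(|b|)$. On a small fixed square around $(1/2,\Theta(1/2))$, Lemma 2 shows that the sign of $-b$ has probability at least $1/2$ at each node.

In both cases, (P.2) and Harris's inequality give a circuit of constant sign in a fixed annulus around this point, with probability bounded below. No branch enters it. ∎

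**Remark 3.** Under the assumptions of Theorem 2, the branch is consistent if and only if

$$nh^{d+2}\to\infty\quad\text{when }\tau\neq\tau_\phi,\qquad\qquad nh^{d+3/2}\to\infty\quad\text{when }\tau=\tau_\phi.$$

Both conditions allow $\operatorname{Var}\hat g\to\infty$. If $\psi$ is odd in $y$, then $\tau_\phi=0$ and no correction is needed. If $\tau_\phi\ne0$, adding a known bias to $\hat g$ strictly enlarges the range of consistency.

**Remark 4.** Take $d=1$ and $h\asymp n^{-1/4}$. The roots of (1) become dense. Yet, for every $\tau$, the interpolated contour almost surely has a single branch for large $n$, with uniform error of exact order $n^{-3/28}(\log n)^{3/7}$.

## 5. Conclusions

The uniqueness assumption of [2] can be replaced by a connectivity requirement, which needs no further tuning parameter. The gain concerns undersmoothing, and no improvement of the minimax rate at the best resolution is claimed.

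Two questions remain open. For the exact zero set of $\hat g$ we have proved the bound $o(\sigma)$, while the exact rate and the uniqueness of the branch are proved only for the interpolated contour. For $d\ge2$ we have treated one varying covariate, and not the full modal surface.

## Appendix A. Excursion Sets of the Limiting Field

Let $G$ be any field of the form (4). For integers $r\ge1$, let $\theta_r(t)$ be the probability that $\{G>t\}$ contains a path from $\Lambda_1$ to $\partial\Lambda_r$. Set $\theta_0=1$.

**Proposition A1.** *For every $t>0$, we have $\theta_r(t)\le e^{-\sqrt r}$ for all large $r$.*

The closest published result [10] dispenses with positive correlations, but assumes stationarity and the symmetries of the square. We therefore give a proof. Step 1 combines threshold concentration, as in [10], with the averaging device of [11]. Step 2 is a Zhang-type argument, with the boundary divided by quantiles as in [12]; see also [13]. Step 3 uses the counting argument of [14], and Step 4 follows [15,16].

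**Proof.** Rescale $G$ so that $\sum_{k,j}|q_j(\cdot-k)|\le1$, and write $i=(k,j)$. For a family $\mathcal A$ of paths in a bounded set, put $T_{\mathcal A}=\sup_{\gamma\in\mathcal A}\min_\gamma G$. This is a function of finitely many $\eta_i$, and it is $1$-Lipschitz for the maximum norm. Therefore

$$\sum_i|\partial_iT_{\mathcal A}|\le1\quad\text{almost everywhere}. \tag{A1}$$

*Step 1: making a path likely.* Let $\mathcal A^w$ consist of the translates of paths of $\mathcal A$ by the integer vectors $(l,0)$ with $|l|\le w$. We show that for all $\alpha,\varepsilon>0$ there is $w$, independent of $\mathcal A$, such that

$$\mathbb P(T_{\mathcal A}>2\varepsilon)\ge\alpha\ \Longrightarrow\ \mathbb P(T_{\mathcal A^{2w}}>\varepsilon)\ge1-\alpha. \tag{A2}$$

Let $\bar T$ be the average of $T_{\mathcal A^w+(l,0)}$ over $|l|\le w$. Then $T_{\mathcal A}\le\bar T\le T_{\mathcal A^{2w}}$. By (A1) and periodicity, the numbers $a_i=\mathbb E|\partial_i\bar T|$ satisfy $\sum_ia_i\le1$ and $a_i\le1/(2w+1)$. Also $|\partial_i\bar T|\le1$. The Ornstein–Uhlenbeck variance formula and hypercontractivity give

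$$\operatorname{Var}\bar T\le2\int_0^\infty e^{-2s}\sum_i\|\partial_i\bar T\|_{1+e^{-2s}}^2\,ds\le2\int_0^\infty e^{-2s}\sum_ia_i^{1+\tanh s}\,ds.$$

The last sum is at most $(2w+1)^{-\tanh s}$. So the variance tends to zero as $w\to\infty$, uniformly in $\mathcal A$. Chebyshev's inequality gives (A2).

*Step 2: six alternating paths.* Suppose, for a contradiction, that $\theta_r(2\varepsilon)\ge24\alpha>0$ for all $r$. Quarter turns preserve the class (4). We may thus assume that, for infinitely many $r$, with probability at least $6\alpha$, some path of $\{G>2\varepsilon\}$ from $\Lambda_1$ first reaches $\partial\Lambda_r$ on the top side.

On this event, let $\xi$ be the least integer such that one of these paths arrives in $[\xi,\xi+1]\times\{r\}$. Its conditional quantiles give integers $\xi_0\le\dots\le\xi_6$ with $\mathbb P(\xi_{j-1}\le\xi\le\xi_j)\ge\alpha$.

For $j=1,\dots,6$, take the paths in $\Lambda_r$ from $\Lambda_1$ to $[\xi_{j-1},\xi_j+1]\times\{r\}$ and translate them by $(j(4w+2),0)$. Their arrival intervals remain disjoint and ordered after further shifts of size at most $2w$. Apply (A2) to the $j$th family and the field $(-1)^jG$, which has the law of $G$.

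Put $\rho=26w+14$. With probability at least $3/4$, there are paths $\gamma_1,\dots,\gamma_6$ in the half-plane $\{y\le r\}$ that start in $\Lambda_{\rho-1}$, end on $\{y=r\}$ in this order, and satisfy $(-1)^jG>\varepsilon$ on $\gamma_j$.

Let $O=\{G>-\varepsilon\}\setminus\Lambda_{\rho-1}$. For even $j<j'$, no path of $O$ in the half-plane joins the endpoints of $\gamma_j$ and $\gamma_{j'}$. Such a path would have to meet $\gamma_1\cup\Lambda_{\rho-1}\cup\gamma_{j+1}$, which is disjoint from $O$.

With probability at least $3/4$, the six paths exist for infinitely many $r$. Along a subsequence, the last point of $\gamma_j$ in $\Lambda_\rho$ converges to a point $z_j$, for $j=2,4,6$. Let $C_j$ be the component of $z_j$ in the open set $\{G>0\}\setminus\Lambda_{\rho-1}$. It eventually contains the final part of $\gamma_j$, so it is unbounded. The three sets $C_j$ lie in different components of $O$, because any fixed path lies in $\{y\le r\}$ for large $r$.

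*Step 3: the contradiction.* Divide each unit cell into $\nu^2$ equal closed squares, where $\nu$ is the least integer for which $G$ oscillates by less than $\varepsilon/2$ on each. Then $\mathbb E\nu<\infty$. Keep the squares that meet $\{G\ge-\varepsilon/2\}$, and call two of them adjacent if they intersect. This defines a locally finite graph $\mathcal G(G)$ with $\mathbb Z^2$-invariant law. All its squares lie in $\{G>-\varepsilon\}$.

Almost surely, no finite set of vertices splits a component of this graph into three or more infinite parts. Otherwise, with positive probability, some fixed box would contain a connected such set. By periodicity, $\Lambda_r$ would contain on average at least $cr^2$ disjoint such sets. After contraction they are trifurcation points, so their number is at most the number of squares meeting $\partial\Lambda_r$ [14]. That number has mean $O(r)$, which is impossible for large $r$.

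Now put $\zeta(u)=\min\{1,(1+\operatorname{dist}(u,\Lambda_\rho))/N\}$, and define $G'$ by replacing $\eta_{k,j}$ with $\zeta(k)\eta_{k,j}$. Only finitely many variables are rescaled, each by a positive factor. So the law of $G'$ is absolutely continuous with respect to that of $G$.

For large $N$, we have $G'=G$ outside $\Lambda_{2N}$, and

$$\sup_{\mathbb R^2}|G'-\zeta G|+\sup_{\Lambda_\rho}|\zeta G|\le\frac CN\max_{k\in\Lambda_{3N},\,j}|\eta_{k,j}|.$$

Choose $N$ so that the right side is at most $\varepsilon/2$ with probability at least $3/4$. Then, with probability at least $1/2$, the connected set $\Lambda_\rho\cup C_2\cup C_4\cup C_6$ exists and lies in $\{G'\ge-\varepsilon/2\}$. It is therefore covered by one component of $\mathcal G(G')$.

Remove the squares meeting $\Lambda_{2N}$. This component splits into finitely many parts, each contained in $O$. Each $C_j$ meets an infinite part, and no part meets two of them. By absolute continuity, this contradicts the counting argument above. Hence $\theta_r(t)\to0$ for every $t>0$.

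*Step 4: speed of decay.* Write $\theta_r(t)=\mathbb P(T_r>t)$, where $T_r$ corresponds to the paths in $\Lambda_r$ from $\Lambda_1$ to $\partial\Lambda_r$. Put $\Sigma_r=\sum_{l<r}\theta_l$. Let $I_i(t)$ be the probability that resampling $\eta_i$ changes $\mathbf 1_{\{T_r>t\}}$. The OSSS inequality for product spaces [17,18] states that

$$\theta_r(1-\theta_r)\le\sum_i\pi_iI_i$$

whenever an algorithm determining the event reads $\eta_i$ with probability $\pi_i$.

Choose $s$ uniformly in $\{1,\dots,r\}$ and explore, cell by cell, the components of $\{G>t\}\cap\Lambda_r$ that meet $\partial\Lambda_s$. The variable $\eta_{k,j}$ is read only if $k$ is within bounded distance of $\partial\Lambda_s$ or of such a component. Averaging over $s$ gives $\pi_i\le C\Sigma_r/r$.

Let $F$ be $T_r$ truncated to $[a,a']$, and let $F^{(i)}$ be its value after resampling $\eta_i$. The one-dimensional Gaussian $L^1$ Poincaré inequality and (A1) give

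$$\int_a^{a'}\sum_iI_i(t)\,dt=\sum_i\mathbb E|F-F^{(i)}|\le C\sum_i\mathbb E|\partial_iF|\le C\big(\theta_r(a)-\theta_r(a')\big).$$

Fix $0<t_1<t_2<t_3$. For $t\ge t_1$, we have $1-\theta_r(t)\ge\mathbb P(\max_{\Lambda_1}G\le t_1)>0$. Therefore, almost everywhere on $[t_1,t_3]$,

$$-\theta_r'\ge c\,r\,\theta_r/\Sigma_r. \tag{A3}$$

Divide by $r$, use $\theta_r/\Sigma_r\ge\log(\Sigma_{r+1}/\Sigma_r)$, sum over $r\le N$, and integrate over $[t_1,t_2]$. By Step 3,

$$c(t_2-t_1)\log\Sigma_{N+1}(t_2)\le\sum_{r\le N}\frac{\theta_r(t_1)}r=o(\log N).$$

Thus $\Sigma_r\le r^{o(1)}$ on $[t_2,t_3]$. Integrating (A3) over this interval gives $\theta_r(t_3)\le\exp(-r^{1-o(1)})$. Since $t_3>0$ is arbitrary, the proposition follows. ∎

## References

1. Quintela-del-Río, A.; Vieu, P. A nonparametric conditional mode estimate. *J. Nonparametr. Stat.* **1997**, *8*, 253–266.
2. Bouzebda, S.; Chesneau, C. A note on the nonparametric estimation of the conditional mode by wavelet methods. *Stats* **2020**, *3*, 475–483.
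3. Prakasa Rao, B.L.S. Nonparametric estimation of partial derivatives of a multivariate probability density by the method of wavelets. In *Asymptotics in Statistics and Probability*; VSP, 2000; pp. 321–330.
4. Mammen, E.; Marron, J.S.; Fisher, N.I. Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Relat. Fields* **1992**, *91*, 115–132.
5. Chen, Y.-C.; Genovese, C.R.; Tibshirani, R.J.; Wasserman, L. Nonparametric modal regression. *Ann. Stat.* **2016**, *44*, 489–514.
6. Collomb, G.; Härdle, W.; Hassani, S. A note on prediction via estimation of the conditional mode function. *J. Stat. Plann. Inference* **1987**, *15*, 227–236.
7. Sapoval, B.; Rosso, M.; Gouyet, J.-F. The fractal nature of a diffusion front and the relation to percolation. *J. Physique Lett.* **1985**, *46*, 149–156.
8. Nolin, P. Critical exponents of planar gradient percolation. *Ann. Probab.* **2008**, *36*, 1748–1776.
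9. Du, H.; Gao, Y.; Li, X.; Zhuang, Z. Sharp asymptotics for arm probabilities in critical planar percolation. arXiv:2205.15901.
10. Muirhead, S.; Rivera, A.; Vanneuville, H. The phase transition for planar Gaussian percolation models without FKG (with an appendix by L. Köhler-Schindler). *Ann. Probab.* **2023**, *51*; arXiv:2010.11770.
11. Benjamini, I.; Kalai, G.; Schramm, O. First passage percolation has sublinear distance variance. *Ann. Probab.* **2003**, *31*, 1970–1978.
12. Glazman, A.; Harel, M.; Zelesko, N. Planar percolation and the loop O(n) model. Preprint, 2025.
13. Klausen, F.R.; Kravitz, N. Half-plane non-coexistence without FKG. arXiv:2602.12261.
14. Burton, R.M.; Keane, M. Density and uniqueness in percolation. *Commun. Math. Phys.* **1989**, *121*, 501–505.
15. Duminil-Copin, H.; Raoufi, A.; Tassion, V. Sharp phase transition for random-cluster and Potts models via decision trees. *Ann. Math.* **2019**, *189*, 75–99.
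16. Dewan, V.; Muirhead, S. Upper bounds on the one-arm exponent for dependent percolation models. *Probab. Theory Relat. Fields* **2023**, *185*, 41–88.
17. O'Donnell, R.; Saks, M.; Schramm, O.; Servedio, R.A. Every decision tree has an influential variable. In *Proceedings of FOCS*, 2005; pp. 31–39.
18. Duminil-Copin, H.; Raoufi, A.; Tassion, V. Exponential decay of connection probabilities for subcritical Voronoi percolation in $\mathbb R^d$. *Probab. Theory Relat. Fields* **2019**, *173*, 479–490.
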